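# The modified ellipse as a mobility edge for sparse non-Hermitian random matrices with weak diagonal disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expansion in the inverse connectivity $1/p$ predicts that the eigenvalues of a sparse non-Hermitian random matrix fill a deformed ellipse. At fixed $p$, however, eigenvalues can also lie outside this curve. We prove that the curve marks a localization transition. We consider $N\times N$ Erdős–Rényi matrices with large fixed $p$. The pairs of weights are real, exchangeable, sign-symmetric and not perfectly correlated, with no atoms and all moments finite. We add smooth complex diagonal disorder of strength between $p^{-D}$ and $p^{-2}$, where $D\ge2$ is arbitrary. At distance more than $p^{-4/3}$ outside the curve, a typical column of the resolvent is localized. In each compact part of this region, the left and right eigenvectors are localized at a common vertex, apart from an arbitrarily small multiple of $N$ exceptions. At distance more than $p^{-4/3}$ inside the curve, a typical column in the giant component has order $N$ entries bounded away from zero, and only $o(N)$ eigenvalues of that component are localized. The excluded strip is narrower than $1/p$, so the transition follows the first-order sparse correction to the elliptic law.

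## I. Introduction

The eigenvalues of a large random matrix decide whether a disordered linear system is stable [1]. Its eigenvectors decide whether an instability involves a few components or many. For dense matrices with correlated pairs of entries, the eigenvalues fill an ellipse [2,3].

Sparse matrices, with $p$ non-zero entries per row on average, are usually studied by solving cavity equations numerically [4]. Extending an expansion of Rodgers and Bray [5], Baron [6] obtained closed formulae in powers of $1/p$, including a modified ellipse for the boundary of the spectrum. As he points out, the expansion misses the spectral tails. These can be unbounded [7], and they have been attributed to states localized on rare configurations [8]. The modified ellipse is therefore not in general the boundary of the spectrum, and one may ask whether anything singular happens there at all.

Rigorous elliptic laws are known when the connectivity diverges [9,10]. For directed graphs with independent entries, the limiting spectrum [11] and its edge [12] are known at fixed connectivity, and delocalization is known at logarithmic connectivity [13]. In the Hermitian setting, the transition predicted in [14] has been studied rigorously on infinite trees [15,16], and a delocalization transition is known for Erdős–Rényi graphs of logarithmic connectivity [17]. We know of no earlier proof of a mobility edge for the ensembles of [6].

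In this work we prove that, in the presence of weak diagonal disorder, there is one at the modified ellipse. The results concern the finite matrices themselves. Three difficulties have to be overcome.

(i) Off-diagonal resolvent entries of a non-normal matrix obey no general fractional-moment bound, so the method of Aizenman and Molchanov [18] does not carry over directly. We use fractional moments on the tree, and pass to the finite graph through a variational formula for the hermitized resolvent. The regularization is lowered gradually, as in proofs of local laws [19], until it is below the smallest singular value.

(ii) There is no spectral theorem to show that the localized states account for all the eigenvalues. We count them by combining spectral averaging, in the spirit of Simon and Wolff [20], with an area bound for Möbius maps.

(iii) Inside the curve we do not know that the cavity equation has a unique solution. We show that every solution is unstable. Exchangeability of the vertices then forces a long-range response.

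Section II defines the model and states the results. Section III derives the sparse correction. Sections IV and V treat the two phases, and Section VI shows that both contain eigenvalues. Section VII discusses the scope of the results. Two longer proofs are in the Supplemental Material (SM).

## II. General set-up

### A. Random matrix ensemble

Let $(\xi,\xi')$ be a pair of real random variables with the following properties.

- **(A1)** The pairs $(\xi,\xi')$, $(\xi',\xi)$ and $(-\xi,-\xi')$ have the same law.
- **(A2)** $\xi$ has no atoms, all its moments are finite, and $\mathbb E\xi^2=1$.
- **(A3)** $\Gamma=\mathbb E\xi\xi'$ lies in $(-1,1)$.

Correlated Gaussians are the main example. As in [6], put $\Gamma_4^{(2)}=\mathbb E\xi^3\xi'$ and $\Gamma_4^{(3)}=\mathbb E\xi^2\xi'^2$.

Each pair $i<j$ of $N$ vertices is linked independently with probability $p/N$. On a link, $(A_{ij},A_{ji})$ is an independent copy of $(a,b)=(\xi,\xi')/\sqrt p$. Other off-diagonal entries vanish. We write $w=ab$.

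The diagonal entries $A_{ii}=d_i$ are independent of each other and of the links, with density $\rho(u)=\delta^{-2}\rho_0(u/\delta)$. Here $\rho_0$ is a smooth probability density supported in the complex unit disc, and
$$p^{-D}\le\delta\le p^{-2}$$
for a fixed $D\ge 2$.

Let $M=z-A$ and $G=M^{-1}$. We write $\mathcal G$ for the giant component, $o$ for a uniformly random vertex, and $\mathbf e_v$ for a coordinate row or column. The local limit of the graph is the Poisson($p$) Galton–Watson tree, whose extinction probability we call $f_0$.

Constants $c,C$ depend only on the law of $(\xi,\xi')$, on $\rho_0$ and on $D$. Constants $C_p$ may also depend on $p$. In Sections III, IV A and S2, asymptotic notation refers to $p\to\infty$, uniformly in $z$. Elsewhere $N\to\infty$ at fixed $p$, unless stated otherwise.

### B. The modified ellipse

Let $m=m(z)$ be the root of smaller modulus of $z=1/m+\Gamma m$. The dense ellipse is $|m|=1$. Define
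$$\chi(m)=2\Gamma_4^{(2)}\,\mathrm{Re}\,m^2+2\Gamma_4^{(3)}\,\mathrm{Re}\frac{m^4}{1-\Gamma m^2}+\Gamma_4^{(3)}|m|^4. \tag{1}$$
The *modified ellipse* is the curve $m=e^{-i\theta}[1-\chi(e^{-i\theta})/(2p)]$. With $z=x+iy$, substitution gives, up to $O(p^{-2})$,
$$\begin{aligned}\frac{x^2}{(1+\Gamma)^2}+\frac{y^2}{(1-\Gamma)^2}=1+\frac{1}{p(1-\Gamma^2)}\Big\{&(1+\Gamma^2)\Gamma_4^{(3)}-2\Gamma\Gamma_4^{(2)}+2\big(\Gamma_4^{(3)}-\Gamma\Gamma_4^{(2)}\big)\cos4\theta\\&+\big[2(1+\Gamma^2)\Gamma_4^{(2)}-4\Gamma\Gamma_4^{(3)}\big]\cos2\theta\Big\}.\end{aligned}$$
This is the boundary found in Section S5 B of [6].

Let $\mathcal D_{\rm in}$ and $\mathcal D_{\rm out}$ be the sets of points inside and outside the curve at distance more than $p^{-4/3}$ from it. Fix $m_1\in(1,1.01]$ with $|\Gamma|m_1^2<1$. The map $m\mapsto z$ is conformal near the unit circle, so for large $p$
$$|m|^2\Big(1+\frac{\chi(m)}p\Big)\ \begin{cases}\le1-cp^{-4/3},& z\in\mathcal D_{\rm out},\\ \ge 1+cp^{-4/3},& z\in\mathcal D_{\rm in},\ |m|\le m_1.\end{cases}\tag{2}$$

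### C. Main results

In all three statements, the ensemble is that of Section II A and $p\ge p_0$. The constant $p_0$ depends only on the law of $(\xi,\xi')$, on $\rho_0$ and on $D$.

**Theorem 1 (response).**

(a) If $z\in\mathcal D_{\rm out}$, then $\|G\mathbf e_o\|$ is tight as $N\to\infty$, and for every $\varepsilon>0$
$$\lim_{k\to\infty}\limsup_{N\to\infty}\mathbb P\Big(\sum_{{\rm dist}(o,v)>k}|G_{vo}|^2>\varepsilon\Big)=0.$$

(b) If $z\in\mathcal D_{\rm in}$, then
$$\lim_{\varepsilon\to0}\limsup_{N\to\infty}\mathbb P\big(o\in\mathcal G,\ \#\{v:|G_{vo}|\ge\varepsilon\}\le\varepsilon N\big)=0.$$

By (A1), the same holds for rows.

The eigenvalues of $A$ are almost surely simple, because the discriminant is a non-zero polynomial in the $d_i$. Each eigenvalue therefore belongs to one component of the graph. Let $l,r$ be unit left and right eigenvectors for $\lambda$, and let $\Pi_\lambda(u)=l_ur_u/\sum_vl_vr_v$ be the diagonal of its spectral projector. We call $\lambda$ *$L$-localized at $u$* if $|l_u|>1/L$ and $|r_u|>1/L$. In that case $|\Pi_\lambda(u)|\ge L^{-2}$.

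**Theorem 2 (eigenvectors).**

(a) Let $\mathcal K\subset\mathcal D_{\rm out}$ be compact and $\varepsilon>0$. There is an $L$ such that the following holds for every $k_0$ and all large $N$. Apart from at most $\varepsilon N$ exceptions in expectation, each eigenvalue in $\mathcal K$ is $L$-localized at a vertex $u$ for which
$$\sum_{{\rm dist}(u,v)>k}(|l_v|^2+|r_v|^2)\le L\exp(-cp^{-4/3}k)\qquad(k\le k_0).$$

(b) For every $L$, the expected number of $L$-localized eigenvalues of $\mathcal G$ in $\mathcal D_{\rm in}$ is $o(N)$. More strongly, with $\lambda$ running over the eigenvalues of $\mathcal G$ in $\mathcal D_{\rm in}$,
$$\lim_{\varepsilon\to0}\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_\lambda\sum_u|\Pi_\lambda(u)|^2\,\mathbf 1\big\{\#\{v:|r_v|\ge\varepsilon|r_u|\}\le\varepsilon N\big\}=0.\tag{3}$$

**Proposition 3 (both phases are populated).**

(a) The expected fraction of eigenvalues in $\mathcal D_{\rm in}$ tends to one as $N\to\infty$ and then $p\to\infty$.

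(b) Suppose that $\xi\xi'$ has support $\mathbb R$, as in the Gaussian case. Then each non-empty open subset of $\mathcal D_{\rm out}$ contains order $N$ eigenvalues of $\mathcal G$ in expectation. Also, the expected double sum in (3), without its indicator, is of order $N$.

### D. Why diagonal disorder?

The disorder provides two tools. Let $X^{(S)}$ denote a matrix $X$ with the rows and columns in $S$ removed. Suppose that each $X_{uu}$, $u\in S$, contains a summand $-d_u$ independent of everything else. Then, for $0<q<2$,
$$\mathbb E_d\Big|\frac{\det X^{(S)}}{\det X}\Big|^q\le c_q^{|S|},\qquad c_q=\frac{C\delta^{-q}}{2-q}.\tag{4}$$
Indeed, $\det X^{(u)}/\det X$ has the form $1/(y-d_u)$, and $X^{(u)}$ does not involve $d_u$. One integrates the variables one at a time. We combine (4) with Cramer's rule, written as a sum over self-avoiding paths:
$$(X^{-1})_{uv}=\sum_{\gamma:u\to v}\ \prod_{(i,j)\in\gamma}(-X_{ij})\ \frac{\det X^{(\gamma)}}{\det X}.\tag{5}$$

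For the second tool, let $\alpha$ and $\beta$ be the off-diagonal row and column of $A$ at $o$, and let $G'=(M^{(o)})^{-1}$. Put
$$F(z)=z-\alpha G'\beta,\qquad l(z)=(1,\alpha G'),\qquad r(z)=(1,G'\beta),\qquad S(z)=\sum_vl_v(z)r_v(z)=F'(z).$$
Equivalently, $F=d_o+1/G_{oo}$, $l=\mathbf e_oG/G_{oo}$ and $r=G\mathbf e_o/G_{oo}$. The eigenvalues with $\Pi_\lambda(o)\ne0$ are the solutions of $F(\lambda)=d_o$. Their eigenvectors are $l(\lambda)$ and $r(\lambda)$, and $\Pi_\lambda(o)=1/S(\lambda)$. Changing variables from $d_o$ to $\lambda$ gives
$$\mathbb E\sum_\lambda|\Pi_\lambda(o)|^2\,\Psi(\lambda)=\int\mathbb E\big[\rho(F(z))\Psi(z)\big]\,d^2z.\tag{6}$$
Here $\Psi(z)$ is any non-negative or integrable function of $z$, $l(z)$, $r(z)$ and the graph.

### E. Removing a neighbourhood

We also use $n\times n$ corners of $A$, always with $n/N\to1$. Explore the graph breadth-first from $o$ to a fixed depth $k$. Let $B$ be the set of vertices found and $H$ its complement, and write
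$$M=\begin{pmatrix}M_B&-\alpha\\-\beta&M'\end{pmatrix}.$$
Each link $e$ between $B$ and $H$ joins a vertex $u_e$ of depth $k$ to some $v_e\in H$. Its weights are $a_e=A_{u_ev_e}$ and $b_e=A_{v_eu_e}$.

The *skeleton* consists of the exploration tree, these outgoing links, and all their weights. It converges in total variation to the first $k+1$ generations of the Galton–Watson tree. Its size and weights have bounded moments of every order.

Given the skeleton, four things are independent: the matrix $M'$, the diagonal disorder in $B$, any additional links within $B$, and the endpoints $v_e$. Each additional link has probability at most $p/N$. The endpoints are uniform, subject to being distinct when they share $u_e$. For skeletons of size $N^{o(1)}$, their law has density at most $1+o(1)$ with respect to independent uniform vertices. We may therefore treat them as independent.

## III. The sparse correction from the cavity recursion

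On a tree, let $g_v$ be the diagonal resolvent entry at $v$ of the subtree rooted at $v$. It satisfies
$$g_v=1/y,\qquad y=z-d_v-\sum_{j\text{ child of }v}w_jg_j.\tag{7}$$
If the $g_j$ are independent with law $\nu$, we call the resulting law $\nu'$.

Consider a path $o=v_0,\dots,v_k=v$. Let $a_i,b_i,w_i$ belong to the link from $v_i$ to $v_{i+1}$. Let $y_i$ be the quantity $y$ at $v_i$ with the child $v_{i+1}$ omitted. Let $J$ be the symmetric tridiagonal matrix with diagonal $y_0,\dots,y_{k-1}$ and off-diagonal $\sqrt{w_0},\dots,\sqrt{w_{k-2}}$. Then
$$G_{ov}=h_vG_{vv}=\hat h_vg_v,\qquad h_v=\frac{a_0\cdots a_{k-1}}{\det J},\qquad \hat h_v=\prod_{i<k}g_{v_i}a_i.\tag{8}$$
One obtains $\hat h_v$ from $h_v$ by replacing $y_{k-1}$ with $y_{k-1}-w_{k-1}g_v$.

We call $(y_i,d_{v_i},a_i,b_i)$ a *site*. Since offspring numbers are Poisson, an expected sum over generation $k$ equals $p^k$ times an expectation over independent sites. In this expectation each $y_i$ is distributed as in (7), independently of $(a_i,b_i)$.

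Put $\omega=p^{-0.95}$ and suppose $|m|\le m_1$. A site is *light* if $a^2,b^2\le\omega$. It is *regular* if, in addition, $|y+d-1/m|\le1/5$.

Suppose that all sites of a path are regular. Then $\|J^{-1}\|\le2$. Moreover $\det J=\prod Y_i$, where $Y_{k-1}=y_{k-1}$ and $Y_i=y_i-w_i/Y_{i+1}$. By induction, $1/Y_i=m+O(|y_i-1/m|+\omega)$. Hence, for some constant $C_0$,
$$\Big|\log|\det J|^2-\sum_i\log|y_i-w_im|^2\Big|\le C\omega+C_0\,\omega\sum_i\big(|y_i-1/m|+\omega\big).\tag{9}$$
For $2-p^{-2}\le s\le2$, we accordingly give a site the weights
$$W_\pm=|a|^s\,|y-wm|^{-s}\,e^{\pm C_0\omega(|y-1/m|+\omega)}\,\mathbf 1_{\rm regular}.$$
For a law $\nu$, define
$$\Delta=\mathbb E[g;|g|\le4]-m,\qquad\vartheta=\mathbb E\min(1,|g-m|),\qquad\varepsilon_\nu=\delta+\mathbb E\min\Big(1,\Big|\sum_{|g_j|>4}w_jg_j\Big|\Big).$$
Let $\Delta',\vartheta'$ be the corresponding quantities for $\nu'$, and put $\Delta_*=\Gamma_4^{(3)}m^5/[p(1-\Gamma m^2)]$.

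**Lemma 4.** If $|m|\le m_1$ and $|\Delta|\le1/100$, then
$$\Delta'-\Delta_*=\Gamma m^2(\Delta-\Delta_*)+O(|\Delta|^2+\vartheta/p+p^{-3/2}+\varepsilon_\nu),\qquad\vartheta'=O(|\Delta|+p^{-1/2}+\varepsilon_\nu),\tag{10}$$
$$p\,\mathbb EW_\pm=|m|^2\big(1+\chi(m)/p\big)+O(|\Delta-\Delta_*|+\vartheta/p+p^{-1.45}+\varepsilon_\nu).\tag{11}$$

*Proof.* Let $\zeta=\sum_{|g_j|\le4}w_jg_j-\Gamma(m+\Delta)$. This is a centred compound Poisson variable, and its cumulants give
$$\mathbb E\zeta^2=\frac{\Gamma_4^{(3)}m^2+O(\vartheta)}p,\qquad\mathbb E|\zeta|^2=\frac{\Gamma_4^{(3)}|m|^2+O(\vartheta)}p,\qquad\mathbb E|\zeta|^j=O(p^{-j/2})$$
for every fixed $j$. The functions of $y$ being averaged are bounded, and they are Lipschitz near $1/m$. At a cost $O(\varepsilon_\nu+p^{-2})$, we may therefore replace $y$ by $1/m-\Gamma\Delta-\zeta$ and restrict to light sites with $|\zeta|\le1/20$. Expanding $1/y$ to second order in $\zeta$, and using $|\Delta|=O(\vartheta)$, gives (10).

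For (11), replacing $s$ by $2$ costs $O(p^{-2}\log p)$. Dropping the exponential costs $O(\omega p^{-1/2}+\omega|\Delta|)$. With $U=m(\Gamma\Delta+\zeta+wm)$, what remains is
$$|m|^2\,\mathbb E\,\xi^2\big[1+2\,\mathrm{Re}\,U+2\,\mathrm{Re}\,U^2+|U|^2+O(|U|^3)\big].$$
Within the stated error, the expectation equals
$$1+2\,\mathrm{Re}(\Gamma m\Delta_*)+p^{-1}\big[2\Gamma_4^{(2)}\mathrm{Re}\,m^2+2\Gamma_4^{(3)}\mathrm{Re}\,m^4+\Gamma_4^{(3)}|m|^4\big]=1+\chi(m)/p.\qquad\square$$

## IV. Outside the modified ellipse: localization

In this section $z\in\mathcal D_{\rm out}$ and $s=2-p^{-2}$.

### A. Decay on the tree

Put $\kappa_0=p^{-2D-6}$. Let $\mathcal C$ be the class of laws for which $|\Delta-\Delta_*|\le p^{-1.4}$, $\vartheta\le p^{-0.45}$, and $1/g$ has density at most $\kappa_0$ on the disc $|y|<1/4$.

The recursion preserves $\mathcal C$. Indeed $\varepsilon_\nu=O(p^{-2})$, so the first two conditions follow from (10). For the third, call a child *large* if $|g_j|>4$. The large children are independent of $\zeta$, and their expected number is $O(p\kappa_0)$. The density of $y$ on the disc has three contributions.

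- The event $|\zeta|>1/5$ contributes at most $C\delta^{-2}\mathbb P(|\zeta|>1/5)=o(\kappa_0)$.
- Two or more large children contribute at most $C\delta^{-2}(p\kappa_0)^2=o(\kappa_0)$.
- Otherwise there must be exactly one large child, and it must have $|wg|\ge1/2$. Given $w$, the density of $wg$ at $t$, restricted to $|g|>4$, is at most $\kappa_0w^2/|t|^4$. This case contributes at most $16\kappa_0\,p\,\mathbb Ew^2=o(\kappa_0)$.

Start the recursion from $g=m+\Delta_*$ in generation $R+1$. All the resulting laws belong to $\mathcal C$. Let $G^R$ be the corresponding resolvent on generations $0,\dots,R$, with the boundary term included in the diagonal. Let $x^R$ and $\tilde x^R$ be its row and column at the root. We claim that, uniformly in $R\ge k$,
$$\mathbb E\sum_{|v|=k}|h_v|^s\le2\Lambda^k,\qquad\Lambda=1-cp^{-4/3}.\tag{12}$$

The set of irregular sites on a path does not depend on the diagonal disorder along that path. Remove these sites from $J$ using (4), at a cost $c_s\le Cp^{2D+2}$ each. Apply (9) to the remaining regular stretches. Summing over all possible irregular sets bounds the left side of (12) by
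$$2\prod_{i<k}\Big(p\,\mathbb EW_+^{(i)}+2c_s\,p\,\mathbb E\big[|a_i|^s;\text{ site $i$ irregular}\big]\Big).$$
The second term in each factor is $O(c_sp\kappa_0)=O(p^{-3})$. Thus (11) and (2) prove (12).

By (8) and (4), we have $\mathbb E\sum_{|v|=k}|x^R_v|^s\le2c_s\Lambda^k$. Hence $\mathbb E\|x^R\|^s\le K_0$ for some $K_0=K_0(p)\ge1$.

Extend $x^R$ by zero. On the full tree, the residual $\mathbf e_o-x^RM$ is supported on generations $R$ and $R+1$. Since $h_v$ is independent of the links below $v$,
$$\mathbb E\|\mathbf e_o-x^RM\|^s\le C_p\Lambda^R.\tag{13}$$
The same estimates hold for columns.

If a row $x$ and a column $\tilde x$ satisfy $xM=\mathbf e_o-\varrho$ and $M\tilde x=\mathbf e_v-\tilde\varrho$, then computing $xM\tilde x$ in two ways gives
$$|x_v-\tilde x_o|\le\|x\|\|\tilde\varrho\|+\|\varrho\|\|\tilde x\|.\tag{14}$$
Applied to $x^R$ and $\tilde x^{R'}$, this shows that $G^R_{oo}$ converges in probability. The limit $g_o$ has a law $\nu_z$ that is fixed by (7). By (8) and (12), $x^R$ and $\tilde x^R$ converge in $\ell^2$, in probability, to vectors $x^\infty$ and $\tilde x^\infty$. By Fatou's lemma, (12) and the bound $K_0$ hold in the limit.

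### B. Hermitization procedure

For a finite matrix and $\eta>0$, put
$$T=(M^*M+\eta^2)^{-1},\qquad\tilde T=(MM^*+\eta^2)^{-1},\qquad \mathsf C=TM^*.$$
Up to factors of $\eta$, these are the blocks of the hermitized resolvent. For a row $\phi$,
$$\|\phi\|_M^2:=\phi T\phi^*=\min_x\big\{\|x\|^2+\eta^{-2}\|\phi-xM\|^2\big\},\tag{15}$$
and the minimizer is $x=\phi\,\mathsf C$. Write $t_v=T_{vv}$ and $\tilde t_v=\tilde T_{vv}$. Let $\Phi_n(\eta)=\mathbb E\,t_o^{s/2}$ for the $n\times n$ corner.

**Proposition 5.** Let $n/N\to1$, $\eta\to0$ and $\eta\ge N^{-0.501}$. Suppose that $\Phi_{n'}(\eta)\le K$ whenever $n-N^{0.1}\le n'<n$. Then for each $k\ge1$ we have $\sqrt{t_o}\le X+X'$, where:

- $X$ converges, in law and in $s$-th moment, to the norm of $x^\infty$ restricted to generations $0,\dots,k$;
- $\limsup\mathbb EX'^s\le C_p(1+K)\Lambda^k$.

The proof is in SM Section S1. We deduce that, for any sequence $n_1$ with $n_1/N\to1$,
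$$\Phi_{n_1}(N^{-0.501})\le2K_0\quad\text{for large }N.\tag{16}$$

Put $n_0=n_1-\lfloor\sqrt N\rfloor$. Let $\eta_n=1$ for $n\le n_0$, and let $\eta_n$ then decrease geometrically to $\eta_{n_1}=N^{-0.501}$. For $n\le n_0$ we have $\Phi_n(\eta_n)\le1$. Suppose that for infinitely many $N$ there is a first $n\le n_1$ with $\Phi_n(\eta_n)>2K_0$.

Since $\eta^2t_o$ increases with $\eta$, we have $\Phi_{n'}(\eta_n)\le3K_0$ for $n-N^{0.1}\le n'<n$. If $\eta_n\to0$ along a subsequence, Proposition 5 with $k\to\infty$ gives $\limsup\Phi_n(\eta_n)\le K_0$. If $\eta_n$ stays away from zero, use $x^R$ as a test vector in (15). Then (13) and $t_o\le\eta_n^{-2}$ give the same bound as $R\to\infty$. Either case is a contradiction, which proves (16).

*Proof of Theorem 1(a).* Take $\eta=N^{-0.501}$ and any $K\ge1$. If $M$ has a singular value below $K\eta$, then $\sum_vt_v^{s/2}\ge(\mathrm{Tr}\,T)^{s/2}\ge(2K\eta)^{-s}$. By (16), this has probability $O(N\eta^s)$, which tends to zero because $0.501s>1$. Otherwise $\|\mathbf e_oG\|^2\le(1+K^{-2})t_o$.

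Proposition 5 now shows that every limit law of $\|\mathbf e_oG\|$ is stochastically dominated by that of $\|x^\infty\|$. The same holds for columns. In particular, the column norms at all vertices within a fixed distance of $o$ are tight.

Couple a neighbourhood of $o$ with the tree, and apply (14) to $x^R$ and $G\mathbf e_v$. This shows that $G_{ov}\to x^\infty_v$ for $v$ at any fixed depth. Together with the bound on the norm, it follows that no $\ell^2$ mass escapes to infinity. The same argument applies to columns. $\square$

### C. Eigenvectors

The quantities $F,l,r,S$ in (6) thus converge in law to their counterparts on the tree. Let $F^R,l^R,r^R$ be the versions built from $G^R$. Fix a smooth function $f\ge0$, compactly supported in $\mathcal D_{\rm out}$, with $f\ge1$ on $\mathcal K$.

*An integrable bound.* For $v\ne o$, the function $d_v\mapsto F^R$ is constant or Möbius, with derivative $-l^R_vr^R_v$. A Möbius map is injective, so
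$$\mathbb E_{d_v}\,\rho(F^R)|l^R_vr^R_v|^2\le\|\rho\|_\infty.$$
When $\rho(F^R)>0$ we have $|1/G^R_{oo}|\le2\delta\le1$, and hence $|l^R_vr^R_v|\le|x^R_v\tilde x^R_v|$. The quantity $\mathbb E\sum_{|v|=k}\rho(F^R)|l^R_vr^R_v|^q$ is therefore at most $C_p\Lambda^k$ for $q=s/2$, and at most $C_pp^k$ for $q=2$. Hölder's inequality, with $\theta=(2-s)/(4-s)\le p^{-2}$, gives
$$\mathbb E\sum_{|v|=k}\rho(F^R)|l^R_vr^R_v|\le C_p(\Lambda^{1-\theta}p^\theta)^k,\qquad\Lambda^{1-\theta}p^\theta<1.\tag{17}$$

*Counting all eigenvalues.* The residue of $G_{oo}$ at $\lambda$ is $\Pi_\lambda(o)$. Hence
$$\frac1N\mathbb E\sum_\lambda f(\lambda)=-\frac1\pi\int\bar\partial f\;\mathbb EG_{oo}\,d^2z.$$
By (4), diagonal resolvent entries are uniformly integrable. The limit as $N\to\infty$ therefore equals the limit as $R\to\infty$ of the same integral with $G^R_{oo}$.

We have $G^R_{oo}=1/(F^R-d_o)$, and $F^R$ is meromorphic in $z$. Averaging over $d_o$ and integrating by parts turns the expression into $\int f\,\mathbb E[\rho(F^R)\overline{(F^R)'}]\,d^2z$. Here $(F^R)'=\sum_vl^R_vr^R_v$, except that the terms of generation $R$ carry a factor $1-(m+\Delta_*)'\sum_jw_j$. The proof of (17) also applies with this factor included. Each fixed generation is uniformly integrable by the bound for $q=2$. We conclude that
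$$\lim_{N\to\infty}\frac1N\mathbb E\sum_\lambda f(\lambda)=\int f\;\mathbb E[\rho(F)\bar S]\,d^2z,\tag{18}$$
with an absolutely integrable right side.

*Counting localized eigenvalues.* Let $\sigma_L(\lambda)$ be the sum of $\Pi_\lambda(u)$ over the vertices at which $\lambda$ is $L$-localized. By (6),
$$\frac1N\mathbb E\sum_\lambda f\sigma_L\mathbf 1_{|\sigma_L|<1+\varepsilon}=\int f\;\mathbb E\big[\rho(F)\bar S;\ \|l\|,\|r\|<L,\ |\sigma_L|<1+\varepsilon\big]d^2z.$$
The integrand is bounded. We may pass to the tree as $N\to\infty$, avoiding countably many values of $L$ and $\varepsilon$. On the tree, $\sigma_L\to1$ as $L\to\infty$ whenever $S\ne0$. The right side therefore tends to (18).

The left side is at most $(1+\varepsilon)N^{-1}\mathbb E\sum f(\lambda)$ in modulus, where the sum is now over $L$-localized eigenvalues only. Since $\varepsilon$ is arbitrary, for large $L$ the other eigenvalues in $\mathcal K$ number an arbitrarily small multiple of $N$ in expectation.

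*Decay.* Fix such an $L$. Consider the eigenvalues that are $L$-localized at a vertex where the decay bound fails with prefactor $L'$. By (6), their expected number is at most $NL^4\int_{\mathcal K}\mathbb E[\rho(F);\text{failure}]\,d^2z$. By (12) and Markov's inequality, the upper limit of the integral is $O(L'^{-s/2})$ uniformly in $k_0$, provided that the constant $c$ in the exponent is small. Taking $L'\ge L$ large proves Theorem 2(a). $\square$

## V. Inside the modified ellipse: long-range response

### A. Instability of every cavity solution

Let $z\in\mathcal D_{\rm in}$, and let $\nu$ be any probability law on $\mathbb C$ with $\nu'=\nu$. Give each vertex $v$ of generation $2k$ a value $g_v$, and mark some of these vertices. Given the shape of the tree, we require the pairs (value, mark) to be i.i.d. and independent of the weights and diagonal disorder. The value has law $\nu$, and a vertex is marked with probability at least $1/200$. The joint law may depend on $k$ and on the shape.

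**Proposition 6.** Let $Z_k=\sum_{v\text{ marked}}|\hat h_v|^2$. For every $K$, uniformly in the rule for marking,
$$\liminf_{k\to\infty}\mathbb P(Z_k\ge K)\ge1-f_0.$$

The proof is in SM Section S2.

### B. Propagation of an extended column

For a vector $x$ of length $n$, let $\mathrm{ext}(x)=n^{-1}\sum_v\min(1,|x_v|)$. Let $\mathcal L(G)$ be the average of $\mathrm{ext}$ over the columns of $G$. With $G'=(M^{(o)})^{-1}$, let $\mu$ be the largest $|G'_{uv}|$ over distinct neighbours $u,v$ of $o$, or zero if there are no such pairs.

**Lemma 7.** Fix $\varepsilon>0$. Let $E$ be the event that $\mu\ge1$, or that $\mathrm{ext}(G'\mathbf e_v)\ge\varepsilon$ for some neighbour $v$ of $o$. Uniformly over sequences with $n/N\to1$,
$$\lim_{\varepsilon'\to0}\limsup_{N\to\infty}\mathbb P\big(E,\ \mathrm{ext}(G\mathbf e_o)<\varepsilon'\big)=0.$$

*Proof.* We have $G_{io}=G_{oo}\sum_vG'_{iv}A_{vo}$. The diagonal entries of $G'$ are tight by (4). Hence $|G_{oo}|^{-1}/\max(1,\mu)$ is tight.

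Suppose that $\mu\ge1$. The neighbours of $o$ are uniform and independent of $G'$. Except with probability $p^2\varepsilon_1+o(1)$, no entry $G'_{uv}$ between distinct neighbours is among the largest $\varepsilon_1n$ in its column. Some neighbour $v$ then has $|G'_{iv}|\ge\mu$ for at least $\varepsilon_1n$ indices $i$. If instead $\mu<1$ and $E$ holds, some neighbour has $|G'_{iv}|\ge\varepsilon/2$ for at least $\varepsilon n/2$ indices.

These choices do not involve the weights at $o$. Since $\xi$ has no atoms, the probability that $|\sum_uG'_{iu}A_{uo}|\le t|G'_{iv}|$ tends to zero with $t$, uniformly in the coefficients. Markov's inequality, applied to the number of indices for which this happens, completes the proof. $\square$

### C. The response cannot vanish at long range

We show that, for every sequence with $n/N\to1$,
$$\lim_{\varepsilon\to0}\limsup_{N\to\infty}\mathbb P(\mathcal L(G)\le\varepsilon)=0.\tag{19}$$
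A diagonal argument then makes this uniform in the sequence.

Suppose that (19) fails. Pass to a subsequence along which $\mathcal L(G)$ and the empirical law of the $G_{vv}$ converge jointly in law, with an atom at $\mathcal L=0$. Choose $\varepsilon_N\to0$ slowly enough that the probability of $\Omega=\{\mathcal L(G)\le\varepsilon_N\}$ tends to the mass of this atom.

*Removing vertices does not affect $\Omega$.* We use the identities
$$G_{ij}-G'_{ij}=G_{io}G_{oj}/G_{oo}=(G'\beta)_i\,G_{oo}\,(\alpha G')_j.$$
On $\Omega$, the row and column at $o$ have $\mathrm{ext}\to0$ in probability. By Lemma 7, $\mu<1$ with high probability, so $1/G_{oo}$ is tight. The first identity shows that $\mathcal L(G')\to0$, and that the empirical law of the diagonal is asymptotically unchanged. Conversely, if $\mathcal L(G')\to0$, the second identity and (4) give $\mathcal L(G)\to0$.

This argument can be repeated along a breadth-first exploration, since each new vertex is uniform in the remaining matrix. For any fixed depth, $\Omega$ therefore agrees, up to probability $o(1)$, with an event of the same form for $G^H=(M')^{-1}$. The two diagonals have the same limiting empirical law $\nu$. In particular, the skeleton is asymptotically independent of $\Omega$ and $\nu$.

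*The law $\nu$ is a fixed point.* On $\Omega$, the conditional law of $G_{oo}$ given $\nu$ tends to $\nu$, because $o$ is uniform. It also tends to $\nu'$, because the off-diagonal terms of $\alpha G'\beta$ vanish. Thus $\nu'=\nu$ almost surely.

*The root is too often exceptional.* Let $j$ be another uniform vertex. Since $o$ is uniform,
$$\mathbb P\big(\#\{i:|G_{ij}|\ge|G_{oj}|\}\le n/100\ \big|\ \Omega\big)\le1/100.\tag{20}$$
Remove the ball $B$ of depth $2k-1$. Mark the $\lfloor n/200\rfloor$ vertices $v\in H$ with the largest $|G^H_{vj}|$, and let $t$ be the smallest marked value. If $j$ is in the giant component of $H$, then $t>0$ almost surely. Indeed, the cofactor between two connected vertices is a non-zero polynomial in the $d_i$, as one sees from a shortest path.

Compute $\hat h_{v_e}$ on the skeleton with boundary values $G^H_{v_ev_e}$, and put $U^2=\sum_e|\hat h_{v_e}G^H_{v_ej}|^2$. The coefficients $\hat h_{v_e}$ have non-zero limits in law, so $\max_e|G^H_{v_ej}|/U$ is tight.

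On $\Omega$, the entries $G^H_{v_ev_f}$ with $e\ne f$ vanish in the limit. So do the entries $G^H_{iv_e}$, for all but $o(n)$ indices $i$. The inverse of $M_B-\alpha G^H\beta$ is tight by (4) and (5). The Schur complement formula therefore gives
$$G_{oj}=\sum_e\hat h_{v_e}G^H_{v_ej}+o(U),\qquad G_{ij}=G^H_{ij}+o(U)\quad\text{for all but }o(n)\text{ indices }i.$$

Take $k$ large. By Proposition 6, given $\Omega$ we have $U\ge8t>0$ with probability at least $1/2$.

Changing the sign of $(a_e,b_e)$ changes the sign of $\hat h_{v_e}$ and leaves the other coefficients unchanged. By (A1) and the Paley–Zygmund inequality, the sum in $G_{oj}$ has modulus at least $U/2$ with conditional probability at least $3/16$. In that case $|G_{oj}|$ exceeds $|G_{ij}|$ for all but $o(n)$ unmarked vertices. The probability in (20) is thus at least $3/32-o(1)$. This contradiction proves (19).

### D. Proof of Theorems 1(b) and 2(b)

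Let $f_\varepsilon(n)$ be the fraction of columns with $\mathrm{ext}<\varepsilon$. The small components give $f_\varepsilon\ge f_0-o(1)$ in probability. Put
$$f_*=\lim_{\varepsilon\to0}\ \sup\ \limsup_{N\to\infty}\mathbb Ef_\varepsilon(n),$$
where the supremum is over sequences with $n/N\to1$.

Let $\varphi(f)=e^{-p(1-f)}$. The probability that no neighbour of $o$ has a column of $G'$ with $\mathrm{ext}\ge\varepsilon$ is $\mathbb E\varphi(f_\varepsilon(n-1))+o(1)$. Lemma 7 therefore gives $f_*\le\sup\limsup\mathbb E\varphi(f_\varepsilon)$ for every $\varepsilon$.

Fix $\varepsilon_1>0$. The function $\varphi$ is strictly convex and fixes $f_0$ and $1$. Hence there is $\theta>0$ such that
$$\varphi(f)-f_0\le(1-\theta)(f-f_0)+\theta\,\mathbf 1_{f>1-\varepsilon_1}\qquad(f_0\le f\le1).$$
For $\varepsilon\le\varepsilon_1$, the event $f_\varepsilon>1-\varepsilon_1$ implies $\mathcal L(G)\le2\varepsilon_1$. Letting $\varepsilon\to0$ gives
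$$f_*-f_0\le\sup\limsup\mathbb P(\mathcal L(G)\le2\varepsilon_1).$$
By (19), $f_*=f_0$. Asymptotically, the only columns that fail to be extended are those of the small components. This is Theorem 1(b).

Since $r(z)=G\mathbf e_o/G_{oo}$ and $G_{oo}$ is tight, (6) and bounded convergence give (3). If $\lambda$ is $L$-localized at $u$, then at most $L^2/\varepsilon^2$ entries satisfy $|r_v|\ge\varepsilon|r_u|$. Such an eigenvalue contributes at least $L^{-4}$ to the sum in (3). This proves Theorem 2(b). $\square$

## VI. Eigenvalues in the two phases

*Proof of Proposition 3(a).* Let $N\to\infty$ and then $p\to\infty$. In the expected $*$-moments of $A$, only non-crossing pairings survive. The limit is the free elliptic element, whose Brown measure $\mu_\Gamma$ is uniform on the dense ellipse [21].

Let $\mu_N$ be the mean eigenvalue distribution. We have $|\det M|^2\le\det(M^*M+\eta^2)$. Taking the limit and then letting $\eta\to0$ shows that the upper limit of $\int\log|z-\lambda|\,d\mu_N(\lambda)$ is at most the corresponding integral for $\mu_\Gamma$.

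For small $t>0$, integrate this inequality against the equilibrium measure of the ellipse $|m|=e^t$. The potential of that measure is $\psi_t-t$, where $\psi_t=(t-\log|m|)_+$. Hence
$$\limsup\int\psi_t\,d\mu_N\le\int\psi_t\,d\mu_\Gamma=O(t^2).$$
Outside $\mathcal D_{\rm in}$ we have $\psi_t\ge t-O(1/p)$. The limiting mass there is thus $O(t)$, for every small $t$. $\square$

*Proof of Proposition 3(b).* Consider the event that $o$ has exactly three neighbours, of which two are leaves and the third leads to the giant component. Then $F=z-\sum_{j=1}^3w_jg_j$. The value $g_3$ is tight, and $g_1,g_2$ are almost surely linearly independent over $\mathbb R$. Thus $\rho(F)>0$ on a non-empty open set of $(w_1,w_2,w_3)$. By (6) and Fatou's lemma, the weight in (3) is at least of order $N$. It is at most of that order because $\rho$ is bounded.

In $\mathcal D_{\rm out}$, take $\Psi=|S|^2/\sum_v|l_vr_v|^2$ in (6), which counts eigenvalues with weight $1/N$. On the tree, $S$ is affine in $(w_1,w_2,w_3)$ and equals one at the origin. It is therefore non-zero on an open part of the set above. Fatou's lemma gives the claim. $\square$

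## VII. Discussion

The modified ellipse retains an exact meaning at fixed connectivity, even when it does not bound the spectrum. It crosses the positive real axis at
$$x_c=1+\Gamma+\frac{(3-\Gamma)\Gamma_4^{(3)}+2(1-\Gamma)\Gamma_4^{(2)}}{2p}+O(p^{-2}),$$
which is the stability threshold proposed in [6]. Consider the system $\dot x=(A-z)x+h$ with self-regulation $z>0$. Theorem 1 shows that, to within $O(p^{-4/3})$, $x_c$ separates two kinds of static response. Above it, a force on a typical component displaces a neighbourhood of that component. Below it, such a force on the giant component displaces a positive fraction of the whole system.

The results have several limitations. The proofs need $\delta>0$, although $\delta$ may be any fixed power $p^{-D}$ with $D\ge2$. They say nothing about the strip of width $p^{-4/3}$ around the curve, or about local eigenvalue statistics. Theorem 2(b) excludes joint localization of the left and right eigenvectors, and gives extendedness in the weighted sense of (3). It does not exclude one of the two vectors being large on rare vertices where the other is small. Finally, the absence of atoms is used only inside the curve. Theorems 1(a) and 2(a) therefore also hold for the dichotomous weights of [6] with $|\Gamma|<1$.

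## Supplemental Material

### S1. Proof of Proposition 5

An event holds *with overwhelming probability* if its failure probability is smaller than every power of $1/N$. Since $t_o^{s/2}\le N^{1.002}$, we may discard events of probability $O(N^{-2})$.

#### A. The matrix outside the ball

We first show that, for each size $n'$ in the hypothesis, with overwhelming probability
$$\mathrm{Tr}\,T=\mathrm{Tr}\,\tilde T\le N^{1.6},\qquad\text{and the empirical law of the }\mathsf C_{vv}\text{ is within }o(1)\text{ of }\nu_z.\tag{S1}$$

Put $\eta_1=\max(\eta,N^{-0.3})$. The hypothesis gives $\Phi_{n'}(\eta_1)\le K$. Apply (14) to $\mathbf e_o\mathsf C(\eta_1)$ and $\tilde x^R$. By (13) and (15), $\mathsf C_{oo}(\eta_1)$ converges in law to $\nu_z$.

Changing one row and column of $M$ changes $\mathsf C(\eta_1)$ by a matrix of rank at most four and norm at most $1/\eta_1$. By Azuma's inequality, the empirical law of its diagonal is concentrated. This proves (S1) when $\eta=\eta_1$.

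Now suppose that $\eta<\eta_1=N^{-0.3}$. Put $I=\eta_1^2\,\mathrm{Tr}\,T(\eta_1)$. Then $\mathbb EI\le KN\eta_1^s=o(N^{0.41})$. Removing a vertex $v$, and using primes for the smaller matrix, the Schur complement formula gives
$$\frac{\det(M^*M+\eta_1^2)}{\det(M'^*M'+\eta_1^2)}=|Y|^2+PQ,$$
where $Y=z-d_v-\alpha\mathsf C'\beta$, $P=\eta_1(1+\alpha T'\alpha^*)$ and $Q=\eta_1(1+\beta^*\tilde T'\beta)$.

By the singular value decomposition, the derivatives of $P$, $Q$ and $Y$ with respect to $\log\eta_1$ are bounded in modulus by $P$, $Q$ and $\sqrt{PQ}$. Differentiating the logarithm of the identity gives
$$|I-I'|\le2\min\big(1,\sqrt{PQ}/|Y|\big).$$
Azuma's inequality yields $I,I'\le N^{0.51}$ with overwhelming probability. On this event, (4) gives
$$\mathbb E\big[(I-I')^2\mid M'\big]\le C_p\,\mathbb E[P+Q\mid M']\le C_p\,\eta_1(1+\mathrm{Tr}\,T'/N)\le C_pN^{-0.19}.$$
The vertex-exposure martingale for $I$ therefore has bounded increments and, with overwhelming probability, predictable variance $O(N^{0.81})$. Freedman's inequality [22] bounds the probability of a deviation $t$ with predictable variance at most $V$ by $2\exp[-ct^2/(V+t)]$. Hence $I\le2N^{0.41}$ with overwhelming probability.

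It follows that $\mathrm{Tr}\,T(\eta)\le I/\eta^2\le N^{1.6}$. Also, the trace norm of $\mathsf C(\eta)-\mathsf C(\eta_1)$ is at most $I/(2\eta)=o(N)$. This proves (S1).

#### B. Test vectors and paths

Remove the ball $B$ of depth $k$. We may assume that $M'$ satisfies (S1), and that the size of the skeleton and all weights touching $B$ are $N^{o(1)}$. Condition on $M'$ and the skeleton, and let $\|\cdot\|_s$ be the conditional $L^s$ norm.

For $v\in H$, the symbols $t_v,\tilde t_v$ and $\mathsf C$ now refer to $M'$. Row $v$ of $\mathsf C$ has squared norm at most $t_v$, and column $v$ has squared norm at most $\tilde t_v$. Define
$$\tau^s=1+\frac1{n'}\sum_{v\in H}\big(t_v^{s/2}+\tilde t_v^{s/2}\big).$$
By (A1) and the hypothesis, its mean given the skeleton is at most $1+2K$.

Put $\tilde M=M_B-\alpha\mathsf C\beta$. For any row $x$ on $B$, the test vector $(x,x\alpha\mathsf C)$ in (15) gives
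$$t_o\le\|x\|^2+\|x\alpha\|_{M'}^2+\eta^{-2}\|\mathbf e_o-x\tilde M\|^2.\tag{S2}$$
We call a term $a_e\mathsf C_{v_ev_f}b_f$ with $e\ne f$ a *jump*. Let $M^\circ$ be $\tilde M$ without its jumps and additional links. Put $x^\circ=\mathbf e_o(M^\circ)^{-1}$ and $X=\|x^\circ\|$. By (S1) and (4), $X$ converges as claimed. It remains to bound $X'=(\sqrt{t_o}-X)_+$.

Let $\Theta=N^{0.99}$. A link $e$ is *column-heavy* if $b_e^2\tilde t_{v_e}>\Theta$, and *row-heavy* if $t_{v_e}>\Theta$. Let $\mathcal N$ be the event that no link is column-heavy.

Expand $x=\mathbf e_o\tilde M^{-1}$ by (5), splitting each entry into tree links, additional links and jumps. Write $x_u=x_u^{\rm tree}+x_u^{\rm rest}$, where the first term is the path that uses only tree links. Then
$$\|x_u^{\rm rest}\mathbf 1_{\mathcal N}\|_s\le N^{-0.004},\qquad\|x_{u_e}^{\rm rest}\,t_{v_e}^{1/2}\,\mathbf 1_{\mathcal N}\|_s\le N^{-0.004}\tau.\tag{S3}$$

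To see this, consider the paths with $j\ge1$ non-tree steps. Their number, their skeleton weights and the cost of (4) together give a factor $N^{j\,o(1)}$. Each additional link has $L^s$ norm at most $N^{-1/2}$.

Average over the starting endpoints of the jumps in their order along the path. By self-avoidance, when we reach a jump from $e'$ to $f$, the variable $v_{e'}$ occurs in no remaining factor other than that jump. If $f$ is not column-heavy, this average has $L^s$ norm at most $(b_f^2\tilde t_{v_f}/n')^{1/2}\le2N^{-0.005}$. The final factor $t_{v_e}^{1/2}$ gives at most $\tau$. Summing over $j$ proves (S3).

#### C. Heavy links

A given link is heavy, of either kind, with probability at most $N^{o(1)}\tau^s\Theta^{-s/2}$. By (S1), this probability is also at most $N^{-0.39+o(1)}$. Since $t_o\le N^{0.012}\Theta$, the event that two links are heavy contributes $o(\tau^s)$ to $\mathbb Et_o^{s/2}$.

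Suppose next that exactly one link $f$ is heavy, and that it is column-heavy. Fix $v=v_f$ and put $u=u_f$. In this case we use the row $x=\mathbf e_o(\tilde M^{(u)})^{-1}$, extended by $x_u=0$. Its only residual in $B$ is $\varrho=(x\tilde M)_u$. We cancel this with the row
$$\ell=\frac{\mathbf e_v\tilde T'}{b_f\tilde t_v},\qquad b_f\ell_v=1,\qquad\|\ell\|^2+\eta^{-2}\|\ell M'\|^2=\frac1{\eta^2b_f^2\tilde t_v}\le N^{0.012}.$$

The path bound applies to $\tilde M^{(u)}$, which contains no column-heavy link. By Markov's inequality, outside an event of conditional probability $N^{-0.02}$, the following hold for all $e\ne f$ and $e'\ne e$:
$$\sum_{u'}|x_{u'}|\le N^{0.02},\qquad t_{v_e}\le N^{0.64},\qquad|\mathsf C_{v_ev_{e'}}|\le N^{0.021},\qquad|\ell_{v_e}|\le N^{-0.474}.$$
Thus $|\varrho|\le N^{0.042}$. The residual in $B$ of the test vector $(x,x\alpha\mathsf C+\varrho\ell)$ is $\varrho\sum_{e\ne f}\ell_{v_e}b_e\mathbf e_{u_e}$. Hence
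$$\sqrt{t_o}\le\|x\|+\|x\alpha\|_{M'}+N^{0.07}\le N^{0.35}.$$
This case contributes at most $N^{o(1)}\tau^s\Theta^{-s/2}(N^{0.35s}+N^{-0.02}\eta^{-s})=o(\tau^s)$.

#### D. The main term

It remains to treat $\mathcal N$ with at most one row-heavy link. Take $x=\mathbf e_o\tilde M^{-1}$ in (S2). By (S3), we may replace $x$ by $x^{\rm tree}$ in the first two terms. Let $\sum'$ run over the links that are not heavy. Then
$$\begin{aligned}\|x^{\rm tree}\alpha\|_{M'}\le{}&\Big\|{\sum}'x^\circ_{u_e}a_e\mathbf e_{v_e}\Big\|_{M'}+{\sum}'|x^{\rm tree}_{u_e}-x^\circ_{u_e}|\,|a_e|\,t_{v_e}^{1/2}\\&+\max_{e\text{ row-heavy}}|x^{\rm tree}_{u_e}a_e|\,t_{v_e}^{1/2}.\end{aligned}\tag{S4}$$
By (4), the conditional $s$-th moment of each term is at most $\tau^s$ times a polynomial in the size and weights of the skeleton. We may therefore take limits with the skeleton fixed. Applying (4) with $s<q<2$ gives the uniform integrability used below.

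*The second term.* Fix $v_e$ with $e$ not heavy. Jumps involving $e$ have mean square $O(\Theta/N)$, and the other jumps have mean square $O(N^{-0.4})$. Thus $\tilde M-M^\circ\to0$ in probability, uniformly in $v_e$. The principal submatrices of $M^\circ$ have tight inverses, by (4) and (5). Hence $x^{\rm tree}-x^\circ\to0$ in $L^s$, uniformly in $v_e$, and the second term has norm $o(\tau)$. The same argument shows that $\|x^{\rm tree}\|-X\to0$ in $L^s$.

*The first term.* The signs of the outgoing pairs $(a_e,b_e)$ affect neither $x^\circ$ nor heaviness. Since $s\le2$, averaging over them bounds the $s$-th moment by $\mathbb E\sum_e|x^\circ_{u_e}a_e|^st_{v_e}^{s/2}$.

By (8), $x^\circ_u=h^\circ_u\,(M^\circ)^{-1}_{uu}$, where $h^\circ_u$ involves neither $d_u$ nor the outgoing links at $u$. Integrating $d_u$ costs $c_s$, and averaging over $v_e$ costs at most $\tau^s$. By (S1), $h^\circ_u$ converges to its value on the infinite tree. Thus (12) bounds the upper limit of the full expectation by $C_p(1+K)\Lambda^k$.

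*The third term.* Bound its $s$-th power by a sum over $e$. If $\gamma$ is the tree path to $u=u_e$, then
$$x_u^{\rm tree}=\Big(\prod_\gamma a\Big)\frac{\det\tilde M^{(\gamma)}}{\det\tilde M^{(u)}}\;(\tilde M^{-1})_{uu}.$$
Integrating $d_u$ in the last factor costs $c_s$. The remaining factor does not involve $v_e$. Its jumps vanish in probability, so it differs from $h^\circ_u$ by $o(1)$ in $L^s$. We obtain the same bound as for the first term. $\square$

### S2. Proof of Proposition 6

#### A. A sufficient condition

Group the sites of a path into consecutive pairs. Call a function $W\in[0,1]$ of two sites *admissible* if it has two properties:

- $\Lambda_*:=p^2\,\mathbb EW>1$.
- For each $K_1$ there is $c_1>0$, independent of $k$, such that $|\hat h_v|^2\ge c_1\prod_{\rm pairs}W$ whenever $|g_v|\le K_1$.

We show that the proposition follows if an admissible $W$ exists.

Let $V_k=\sum_{|v|=2k}\prod W$. Then $\mathbb EV_k=\Lambda_*^k$. Decompose at generation two. The weight of the first pair is independent of the subtree that follows it, and $W\le1$. Hence
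$$\mathbb EV_k^2\le\Lambda_*\mathbb EV_{k-1}^2+C_p\Lambda_*^{2k-2},$$
so $\mathbb EV_k^2/\Lambda_*^{2k}$ is bounded in $k$.

By the Paley–Zygmund and Markov inequalities, with probability bounded below in $k$, the shape $\mathcal T$ satisfies $\mathbb E[V_k\mid\mathcal T]\ge\Lambda_*^k/2$ and $\mathbb E[V_k^2\mid\mathcal T]\le K_2\Lambda_*^{2k}$, for a suitable constant $K_2$.

Choose $K_1$ with $\nu(|g|>K_1)\le1/400$. Restrict the sum $V_k$ to marked vertices with $|g_v|\le K_1$. Given $\mathcal T$, the weight of the path to $v$ is independent of the value and mark at $v$. The restriction therefore keeps at least $1/400$ of the conditional mean, and it does not increase the second moment. A second use of Paley–Zygmund gives $\mathbb P(Z_k\ge c_2\Lambda_*^k)\ge c_2$, with $c_2>0$ independent of $k$ and of the marking.

Finally, apply this argument to the subtrees rooted in a fixed generation $2j$. Their shapes are independent, and given all the shapes, their remaining data are independent. The coefficients $\hat h_u$ in generation $2j$ are non-zero, and their joint law does not depend on $k$. If that generation has $N_j$ vertices, we obtain
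$$\liminf_{k\to\infty}\mathbb P(Z_k\ge K)\ge1-\mathbb E(1-c_2)^{N_j}.$$
The right side tends to $1-f_0$ as $j\to\infty$.

We now suppose that no admissible $W$ exists, and derive a contradiction for large $p$.

#### B. Concentration of the solution

Let $\mathcal F(Y)=\mathbb P(|y|\le Y)$, where $1/y$ has law $\nu$. Suppose that $Y_1Y_2\ge\omega$, that all sites of a path are light, and that the $|y_i|$ are bounded alternately by $Y_1$ and $Y_2$. Expanding $\det J$ over matchings gives
$$|\det J|\le(Y_1Y_2)^k\big(1+\omega/(Y_1Y_2)\big)^{2k}.$$
A bounded terminal value $g_v$ changes this by a constant factor. The function
$$W=\frac{a_0^2a_1^2}{(Y_1Y_2)^2(1+\omega/(Y_1Y_2))^4}\;\mathbf 1\{\text{both sites light},\ |y_0|\le Y_1,\ |y_1|\le Y_2\}$$
would therefore be admissible if $p^2\,\mathbb EW>1$. Consequently
$$\mathcal F(Y_1)\mathcal F(Y_2)\le(1+o(1))(Y_1Y_2)^2\big(1+\omega/(Y_1Y_2)\big)^4\le17(Y_1Y_2)^2.\tag{S5}$$

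The function $\mathcal F$ is continuous, so we can choose $Y_*$ with $\mathcal F(Y_*)=1/2$. Taking $Y_1=Y_2=1/10$ shows that $Y_*>1/10$. Taking $Y_2=Y_*$ gives
$$\mathbb P(|g|\ge tY_*)\le34/t^2\qquad(0<t\le1/\omega).\tag{S6}$$

With probability $1-O(p\omega^2)$, no child has $|g_j|>Y_*/\omega$. The sum over the other children in (7) has variance $O(Y_*^2p^{-1}\log p)$. Hence $y=\bar y+o(Y_*)$ in probability, where
$$\bar y=z-\Gamma\,\mathbb E[g;|g|\le Y_*/\omega].$$
It follows that $|\bar y|=(1+o(1))Y_*$. By (S6), the truncated variable $g/Y_*$ is uniformly integrable, so $\bar y=z-\Gamma/\bar y+o(Y_*)$. Since $z$ is bounded, so is $Y_*$.

Thus $\bar y$ is within $o(1)$ of a root of $y^2-zy+\Gamma$. The larger root is $1/m$, and the smaller has modulus at most $|\Gamma|^{1/2}<1$. The first inequality in (S5), with $Y_1=Y_2=|\bar y|+o(1)$, gives $|\bar y|\ge1-o(1)$. Since $z\in\mathcal D_{\rm in}$, we conclude that
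$$|m|=1+o(1),\qquad g=m+o(1)\text{ in probability},\qquad\Delta=o(1).$$

#### C. The neighbourhood of the curve

Put $\kappa=\sup_{\omega\le Y\le1/4}\mathcal F(Y)/Y^2$. By (S5) with $Y_2=2$, we have $\kappa=O(1)$. We show that large values of $g$ add more to the growth rate than they can take away.

Let $\varpi=\mathbb P(|g|>4)$, and let $\Sigma_1=\sum_{4<|g_j|\le1/\omega}w_jg_j$. The definition of $\kappa$ gives
$$\mathrm{Var}\,\Sigma_1\le\frac{C\kappa\log p}p,\qquad\mathbb E|\Sigma_1|\le\int_0^\infty\min(\varpi,\kappa t^{-2})\,dt=2\sqrt{\varpi\kappa}=o(1).$$
A child with $|g_j|>1/\omega$ occurs with probability at most $\kappa p^{-0.9}$. The event $|y|<1/4$ requires such a child, or $|\zeta|>1/4$, or $|\Sigma_1-\mathbb E\Sigma_1|>1/4$. Hence $\varpi\le p^{-10}+C\kappa p^{-0.9}$, and
$$\varepsilon_\nu=O(p^{-2}+\kappa p^{-0.45}).$$
Since $\nu'=\nu$, (10) gives $\Delta-\Delta_*=O(p^{-3/2}+\varepsilon_\nu)$ and $\vartheta=O(p^{-1/2}+\varepsilon_\nu)$. Now take $s=2$. By (11) and (2),
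$$\Lambda_-:=p\,\mathbb EW_-\ge1+cp^{-4/3}-C\kappa p^{-0.45}.\tag{S7}$$

Choose $Y\in[\omega,1/4]$ with $\mathcal F(Y)\ge\kappa Y^2/2$. Call a site *resonant* if it is light and $|y|\le Y$. For a pair of sites, define
$$W=W_-^{(0)}\Big(W_-^{(1)}+\frac{a_1^2}{100Y^2}\,\mathbf 1\{\text{site 1 resonant}\}\Big)\le1.$$

On a path with $\prod W>0$, no two resonant sites are adjacent, and all other sites are regular. The regular stretches have inverses of norm at most two. The Schur complement of $J$ onto the resonant sites therefore has norm at most $Y+8\omega\le9Y$. Together with (9), this gives $|h_v|^2\ge\frac12\prod W$.

The same estimate on the determinant applies with the last site removed. A bounded terminal value thus costs only a constant factor, and $W$ has the second property of admissibility. By (S7),
$$p^2\,\mathbb EW\ge\Lambda_-(\Lambda_-+\kappa/300)>1.$$
So $W$ is admissible, which is the required contradiction. $\square$
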